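# PairSplit, a Near-Linear Algorithm for the Best Set-and-Threshold Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

FOIL gain is sortable: the best subset of the $m$ levels of a categorical feature is one of $m$ sorted prefixes. We extend this theorem to rules in which the subset is chosen jointly with a threshold on a numerical feature. On $N$ patterns, $O(N\log m)$ candidates suffice for FOIL gain and every other quasi-convex metric, in place of the $Nm$ obtained by scanning at each threshold. They can be found in $O(N\log^2 m)$ time after one sort. For weighted patterns this number of candidates is optimal, even for FOIL gain alone, if the list must serve every class prior. For two categorical features and a fixed small positive prior $\pi$, the best polynomial-time approximation ratio is $\Theta(\log(1/\pi))$ unless NP ⊆ BPP.

## 1 Introduction

Rule learners such as IREP++ [6] grow a rule one literal at a time. Dain, Cunningham and Boyer made set-valued literals affordable by showing, with a proof due to Sudan, that FOIL gain is *sortable*. When the levels of a feature are ordered by their ratio of positive to negative patterns, some prefix is an optimal subset.

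This guarantee covers one feature only. If the target is the exclusive-or of two independent, balanced binary features, every single literal has zero gain, although a pair of literals isolates half of the positive patterns. We would therefore like to optimize two literals together. For a set-valued literal and a threshold, sortability lets us repeat the scan at every threshold. This examines about $Nm$ rules, which is quadratic when the feature has many levels.

We show that only $O(N\log m)$ of these rules are needed, and we give an algorithm, PairSplit, that finds an exact optimum in near-linear time (Theorem A.1). Like the sorted prefixes, its list of candidates does not depend on the class prior used in the metric. For weighted patterns we prove that any list with this property needs $\Omega(N\log m)$ rules in the worst case (Theorem B.2). The same construction shows that Eppstein's $O(n\log n)$ bound for parametric closures of semiorders [9] is tight. Finally, for two set-valued literals and a fixed small prior, we give an approximation algorithm and an NP-hardness bound that agree up to a constant factor (Theorems C.1 and C.2).

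## 2 Algorithm Overview

Each of the $N$ patterns has a boolean target and a positive weight. Ordinary training data has unit weights. The feature $f$ has $m$ levels, with $2\le m\le N$, and the feature $g$ is numerical. A *mixed rule* has the form "$f\in S$ and $g<c$". Literals $g>c$ are handled by negating $g$.

The *coverage point* $(p,n)$ of a rule records the positive and negative weight that it covers. Let $\pi\in(0,1)$ be the positive share of the total weight. In natural logarithms, FOIL gain is

$$G(p,n)=p\ln\frac{p}{\pi(p+n)},\qquad G(0,n)=0. \tag{2.1}$$

A metric is *quasi-convex* if its sublevel sets are convex. FOIL gain is convex, by the log-sum inequality, and hence quasi-convex. A quasi-convex metric attains its maximum over a finite set at a vertex of the convex hull. Our task is therefore to list the hull vertices of the coverage points.

Sort the patterns on $g$. For each *time* $t\in\{0,\dots,N\}$, let $z_i(t)$ be the vector of positive and negative weight of level $i$ among the first $t$ patterns. A time is *admissible* if some threshold selects exactly those patterns. At an admissible time, the hull of the coverage points is the Minkowski sum of segments $\sum_i[0,z_i(t)]$.

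A level is *busy* on the range of times $I=\{a,\dots,b\}$ if it occurs among patterns $a+1,\dots,b$. Otherwise it is *quiet*, and its vector $z_i$ is constant on $I$. PairSplit saves work by adding each quiet level once for a whole range. Every polygon vertex carries a time as a tag, which it inherits from the recursive call that produced it.

**Algorithm 1:** PairSplit
**Input:** Patterns sorted on $g$, and a quasi-convex metric
**Output:** An optimal mixed rule

1. Divide the times into blocks of $m$ consecutive times (the last may be shorter).
2. **foreach** block $I$, list the vertices of $\mathrm{Hull}(I)+\sum_{i\text{ quiet on }I}[0,z_i]$.
3. $t\leftarrow$ the tag of the best listed point.
4. Sort the levels with $z_i(t)\ne0$ by their ratio of positive to negative weight.
5. **return** the best prefix or suffix (possibly empty), with a threshold for time $t$.

**Algorithm 2:** Hull
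**Input:** A range of times $I$
**Output:** A convex polygon with tagged vertices

1. **if** $I=\{t\}$, **return** the origin tagged $t$ if $t$ is admissible, and $\emptyset$ otherwise.
2. Divide $I$ into halves $I_1$ and $I_2$.
3. **for** $j=1,2$, let $Z_j\leftarrow\sum[0,z_i]$ over the levels busy on $I$ and quiet on $I_j$, using their vectors on $I_j$.
4. **return** $\operatorname{conv}\big((\mathrm{Hull}(I_1)+Z_1)\cup(\mathrm{Hull}(I_2)+Z_2)\big)$.

## 3 Differences Between PairSplit and Earlier Methods

**3.1 One Categorical Feature** Breiman et al. [4] proved sortability for concave impurity measures. Neill [13] proved it for quasi-convex scores of two additive statistics that increase in the first statistic. Mampaey et al. [11] used convex hulls of coverage points to find the best value set, or the best interval, of one feature. These results already reach well beyond FOIL gain, but they select the subset for fixed level counts. When $g$ is constant, PairSplit reduces to the same scan of the sorted levels.

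**3.2 Adding a Numerical Feature** We know of no earlier exact method for mixed rules that avoids a scan at each threshold. The closest work in technique comes from parametric optimization. Carlson and Eppstein [5] and Eppstein [9] build polygons from Minkowski sums and hulls of unions. In particular, [9] shows that the downsets of an $n$-element semiorder have a hull with $O(n\log n)$ vertices, computable in $O(n\log^2n)$ time.

Our upper bound adapts that method, using the familiar segment-tree decomposition of time. The lower bound needs a new construction: [9] reports having no superlinear example.

**3.3 Adding a Second Categorical Feature** Subset scans over several categorical features commonly optimize one feature at a time with the others held fixed [12]. We obtain a guarantee relative to the global optimum by comparing FOIL gain with a linear metric, an idea used for scan statistics in [1], and then applying the cut norm algorithm of Alon and Naor [2]. The matching hardness proof adapts the coloring reduction of Dinur, Mossel and Regev [8].

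## 4 Results

All results are worst-case bounds. We report no experiments.

**4.1 Speed** After $g$ is sorted, PairSplit uses $O(N\log^2m)$ arithmetic operations and comparisons and $O(N\log m)$ evaluations of the metric. It is deterministic and exact, for unit or arbitrary positive weights. The proof appears in Appendix A.

**4.2 Number of Candidates** One might hope for a list of linear length, as in the one-feature theorem. Appendix B rules this out. For $64\le m\le N$ it constructs weighted data on which $\Omega(N\log m)$ different rules are needed to maximize FOIL gain as the prior varies.

This is a bound on lists that serve every prior, and not on the running time for a single prior. It also needs the weights. With unit weights the hull is a lattice polygon in an $N\times N$ square, and so has $O(N^{2/3})$ vertices.

**4.3 Approximation for Two Sets** For rules "$f\in S$ and $f'\in T$", a randomized polynomial-time algorithm comes within a factor $3.6\ln(1/\pi)/(1-\pi)$ of the best gain. For every fixed rational $\pi<e^{-14}$, achieving the factor $\ln(1/\pi)/14$ is NP-hard, even with unit weights. Both proofs appear in Appendix C.

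## 5 Summary

A set-valued literal and a threshold can be optimized together, exactly, in near-linear time. For weighted data, the $m$ candidates of the sortability theorem become $\Theta(N\log m)$ in the worst case. If the second literal is also set-valued, the problem is NP-hard, and for small fixed priors its approximability is governed by $\log(1/\pi)$.

## A Proof that PairSplit is Exact and Fast

We use a standard fact [9, Lemma 1]. If two convex polygons have $a$ and $b$ vertices, then their Minkowski sum and the hull of their union each have at most $a+b$ vertices and can be built in $O(a+b)$ time. Points and segments count as polygons. It follows that a sum of $r\ge1$ segments has at most $2r$ vertices and can be built in $O(r\log 2r)$ time.

**THEOREM A.1.** *Given $N$ positively weighted patterns sorted on $g$, with $2\le m\le N$ levels, PairSplit lists $O(N\log m)$ coverage points of mixed rules that include every vertex of the hull of all such points. For every quasi-convex metric it returns an optimal mixed rule, using $O(N\log^2m)$ operations and $O(N\log m)$ evaluations of the metric.*

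*Proof.* We claim that

$$\mathrm{Hull}(I)=\operatorname{conv}\bigcup_{t\in I\text{ admissible}}\ \sum_{i\text{ busy on }I}[0,z_i(t)].$$

This holds for a single time, on which no level is busy. For $t\in I_j$, the sum over levels busy on $I$ equals the sum over levels busy on $I_j$ plus $Z_j$. Adding a fixed convex set commutes with taking the hull of a union, so the claim follows by induction.

The same argument shows that the polygon in step 2 of Algorithm 1 is the hull of all coverage points whose times lie in the block. Hence the list contains every vertex of the overall hull. Each vertex of a Minkowski sum is a sum of vertices, so a listed point tagged $t$ is a subset sum of the $z_i(t)$.

By quasi-convexity, the time chosen in step 3 belongs to an optimal rule. The vectors $z_i(t)$ lie in the nonnegative quadrant. Those on which a given linear functional is positive therefore form a prefix or a suffix of the ratio order. Thus step 5 examines every vertex of $\sum_i[0,z_i(t)]$ and returns an optimum.

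A range of $s$ times has fewer than $s$ busy levels. The maximum number of vertices of its polygon therefore satisfies

$$V(s)\le V(\lceil s/2\rceil)+V(\lfloor s/2\rfloor)+4s,\qquad V(1)=1,$$

which gives $V(s)=O(s\log 2s)$.

Store with each pattern the vector of its level just before and just after it. The segments of $Z_1$ are then read from the first occurrences of their levels among the patterns of the range, and those of $Z_2$ from the last occurrences, in $O(s)$ time. A call costs $O(s\log s)$ outside its recursive calls, and $O(s\log^2s)$ with them.

Adding the quiet levels of a block, whose vectors we keep in a running table, costs $O(m\log m)$ and adds at most $2m$ vertices. There are $O(N/m)$ blocks, and steps 4 and 5 cost $O(m\log m)$. The bounds follow. ∎

## B Proof that the Number of Candidates is Optimal

We first build a sequence of simple functions whose largest partial sum changes many times. We then encode the functions as training patterns.

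**DEFINITION B.1.** *A* corner *of a continuous piecewise linear function is a point at which its slope strictly increases.*

**THEOREM B.1.** *Let $s=2^k$ with $k\ge1$. There are continuous piecewise linear functions $D_1,\dots,D_s$ on $[0,1]$, each with at most two breakpoints, such that*

$$E(x)=\max_{0\le t\le s}\ \sum_{j=1}^tD_j(x)$$

*has at least $sk/2$ corners in $(0,1)$.*

*Proof.* The sawtooth $\psi(y)=y-\lfloor y\rfloor-\frac12$ satisfies the classical identities

$$\psi(y)+\psi(y+\tfrac12)=\psi(2y),\qquad |\psi(y)-\psi(y+\tfrac12)|=\tfrac12. \tag{B.1}$$

Form a binary tree by repeatedly halving $[0,s]$, ending at the leaves $[j-1,j]$. We assign phases as in a scrambled van der Corput sequence. The root has phase 0. A node $v$ of length $2^h\ge2$ and phase $\phi_v$ gives its children the phases $\phi_v$ and $\phi_v+2^{-h}$. An independent fair coin decides which child receives which. All phases are multiples of $1/s$.

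For a node of length $2^h$, put $\sigma_v(x)=\psi(2^h(x+\phi_v))$. By (B.1), the function of an internal node is the sum of those of its children, and hence of its leaves.

Set $y_0=y_s=0$. For the midpoint $c$ of each internal node $[a,b]$, set $y_c=(y_a+y_b)/2-1/4$. Define

$$F_t(x)=y_t+\sum_{j\le t}\sigma_{[j-1,j]}(x).$$

Then (B.1) gives

$$F_c-\frac{F_a+F_b}{2}=\frac{\sigma_{[a,c]}-\sigma_{[c,b]}}2-\frac14\in\Big\{0,-\frac12\Big\}. \tag{B.2}$$

Call the node *tight* at $x$ if this value is 0. Whatever the coins of its proper ancestors show, exactly one outcome of its own coin makes it tight at $x$.

Fix $x_w=(w+\frac12)/s$, with $w\in\{0,\dots,s-1\}$. We have $F_0(x_w)=0$ and $F_s(x_w)=\psi(w+\frac12)=0$. By (B.2), $F_t(x_w)\le0$ for every $t$. Let $T_w=\{t:F_t(x_w)=0\}$.

If a node and all its ancestors are tight at $x_w$, its midpoint belongs to $T_w$. For a node at depth $d$ this has probability $2^{-(d+1)}$. There are $2^d$ internal nodes at each depth $d=0,\dots,k-1$, so the expected size of $T_w$ is at least $2+k/2$. Fix an outcome of the coins for which

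$$\sum_w|T_w|\ge s(2+k/2).$$

Each leaf function has slope 1 and at most one jump in $(0,1)$, at a multiple of $1/s$. On the window $|x-x_w|\le1/(4s)$ we therefore have $F_t(x)=F_t(x_w)+t(x-x_w)$.

Put $\varepsilon=1/(16s^2)$. Obtain $D_t$ from $F_t-F_{t-1}-\varepsilon(2t-1)$ by interpolating linearly within distance $1/(4s)$ of its interior jump, if it has one, and taking the left limit at 1. Then $D_t$ is continuous and has at most two breakpoints. On every window, $\sum_{j\le t}D_j=F_t-\varepsilon t^2$.

For $t\in T_w$, the point $x_w+2\varepsilon t$ is interior to the window. There the partial sum with index $u$ equals

$$F_u(x_w)+\varepsilon t^2-\varepsilon(t-u)^2,$$

which is uniquely maximized by $u=t$. So $E$ has slope $t$ near this point. Since $E$ is convex on the window, it has at least $|T_w|-1$ corners there. Summing over $w$ completes the proof. ∎

For any $\alpha>0$, the substitution $x=\lambda/\alpha-1$ moves these functions to $\lambda\in[\alpha,2\alpha]$. Write $z_+=\max(z,0)$. Each $D_t$ is then a sum of at most four *terms*

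$$\pm a(\rho-\lambda)_+,\qquad a>0,\quad \alpha<\rho\le3\alpha. \tag{B.3}$$

Indeed, one term accounts for each breakpoint, and the terms with $\rho=2\alpha$ and $\rho=3\alpha$ span the affine functions on the interval.

**THEOREM B.2.** *Let $64\le m\le N$. There is a data set with at most $N$ weighted patterns and at most $m$ levels, and there are at least $(N\log_2m)/900$ choices for the weight of one negative pattern, such that no mixed rule maximizes FOIL gain for two of the choices. No optimal rule covers that pattern, so it serves only to set the prior.*

*Proof.* Let $s=2^k$ be the largest power of two not exceeding $m/32$, and let $R=\lfloor N/(32s)\rfloor$. We first use $4s+1$ levels and study

$$M(\lambda)=\max_{\text{mixed rules}}(p-\lambda n).$$

For a fixed threshold with level vectors $(p_i,n_i)$, the maximum over subsets is $\sum_i(p_i-\lambda n_i)_+$.

Patterns are added in stages. Those in one stage share a value of $g$, and the values increase from stage to stage. There are $R$ rounds, each consisting of a clearing stage followed by stages $0,\dots,s$.

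In round $j$, put $\alpha=4^{-j}$. Assign each term (B.3) of $D_1,\dots,D_s$ its own level, and assign one further level the extra term $(3\alpha-\lambda)_+$. The clearing stage adds one negative pattern to every level, heavy enough that $p_i\le\alpha n_i$.

Next choose $K$ so large that $K\alpha$ exceeds all the positive weight added so far, and that for each term the vector $Ka(\rho,1)$ exceeds the current vector of its level in both coordinates. To *switch on* a term, add one positive and one negative pattern that bring its level to $Ka(\rho,1)$. To *switch it off*, add a negative pattern that restores $p_i\le\alpha n_i$.

Stage 0 switches on the extra term and all terms with a minus sign. Stage $t\ge1$ switches on the plus terms of $D_t$ and switches off its minus terms. For $\lambda\in[\alpha,2\alpha]$, the best value at the threshold just after stage $t$ is thus

$$K\Big(U+\sum_{l\le t}D_l\Big),$$

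where $U$ is the sum of the functions $a(\rho-\lambda)_+$ switched on at stage 0. This function is convex and at least $\alpha$.

Thresholds before stage 0 give less than $K\alpha$. Thresholds in later rounds give 0, since every level then has ratio at most $3\alpha/4$. Hence $M=K(U+E)$ on $[\alpha,2\alpha]$.

Adding a convex function cannot remove a corner, and the intervals of different rounds are disjoint. So $M$ has at least $Rsk/2$ linear pieces on $\lambda>0$. Since $Rs\ge N/64$ and $7k\ge k+6>\log_2m$, this is at least $(N\log_2m)/900$. Choose one $\lambda>0$ interior to each piece. Exactly one coverage point attains $M(\lambda)$, and different pieces give different points.

It remains to pass to FOIL gain. Add a positive pattern of weight $P$ and a negative pattern of weight $W$, each on a new level, with the positive one first in the order of $g$. For each chosen $\lambda$, set $W$ so that $\pi=e^{-1/\lambda}$. This $W$ is positive when $P$ is large.

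Consider a rule that covers the new positive pattern, omits the new negative one, and has coverage point $(p,n)$ on the old data. As $P\to\infty$, its gain is

$$\frac{P+p}{\lambda}-(P+p)\ln\Big(1+\frac n{P+p}\Big)=\frac{P+(p-\lambda n)}{\lambda}+o(1).$$

Covering the new negative pattern as well strictly lowers the gain. Rules that omit the new positive pattern have gain bounded above independently of $P$. There are finitely many coverage points and chosen values of $\lambda$. So for one sufficiently large $P$, and for every chosen $\lambda$, each optimal rule attains $M(\lambda)$ on the old data. No rule does this for two chosen values.

We have used $4s+3\le m$ levels and at most $4(4s+1)R+2\le N$ patterns. ∎

In a *semiorder*, each element has a numerical utility, and one element precedes another if its utility is smaller by at least a fixed margin.

**COROLLARY B.1.** *There are semiorders with at most $n$ elements, with weights affine in $\lambda$, for which the maximum weight of a downset has $\Omega(n\log n)$ corners. The size bound of [9, Theorem 1] is therefore tight.*

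*Proof.* Take $\alpha=1$ and margin $s$. A minus term of $D_t$ becomes an element of utility $t$ and weight $a(\lambda-\rho)$. A plus term becomes an element of utility $t+s$ and weight $a(\rho-\lambda)$. There are at most $4s$ elements.

The only relations place a minus element of index $l$ below a plus element of index $t\ge l$. So a set is a downset exactly when, for some $t\in\{0,\dots,s\}$, it contains all minus elements of index at most $t$ and no plus element of index above $t$.

Since $z-z_+=-(-z)_+$, the best such set for a given $t$ has weight $U'+\sum_{l\le t}D_l$. Here $U'=\sum a(\lambda-\rho)_+$, summed over all minus terms, is convex. The overall maximum is $U'+E$, which has at least $sk/2$ corners. ∎

## C Proof of the Bounds for Two Categorical Features

Here rules have the form "$f\in S$ and $f'\in T$", and weights are rational.

**THEOREM C.1.** *Let $\kappa=\ln(1/\pi)/(1-\pi)$. A randomized polynomial-time algorithm finds, with probability at least $2/3$, a rule whose FOIL gain is at least the optimum divided by $3.6\kappa$.*

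*Proof.* Define the *excess* of a rule as $\Delta=p-\pi(p+n)$. If $\Delta\le0$, then $G\le0$. Otherwise $t=\pi(p+n)/p$ lies in $[\pi,1)$, and $G/\Delta=-\ln t/(1-t)$. This ratio decreases in $t$ from $\kappa$ to 1, so

$$\Delta\le G\le\kappa\Delta.$$

Form the matrix whose $(i,j)$ entry is the excess of the patterns with $f=i$ and $f'=j$. The excess of a rule is the sum of a submatrix, and the whole matrix sums to zero. Let $\Delta^*$ be the largest absolute value of a submatrix sum. The optimal gain is at most $\kappa\Delta^*$.

For any rational matrix, the algorithm of Alon and Naor [2] finds in randomized polynomial time a submatrix $S\times T$ whose sum has absolute value at least $0.56\Delta^*$. If that sum is negative, one of $S^c\times(\text{all levels})$ and $S\times T^c$ has excess at least $0.28\Delta^*$. In either case we obtain a rule with gain at least $0.28\Delta^*$, and $1/0.28<3.6$. ∎

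The hardness proof uses three published results.

**(a) The 2-to-1 games theorem** ([7, 10] and the work they build on). An instance is a bipartite multigraph with sides $\mathcal U,\mathcal V$ and a two-to-one map $\theta_e:[2r]\to[r]$ on each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\theta_e(\ell(v))=\ell(u)$. For every $\eta>0$ there is an $r$ for which it is NP-hard to distinguish instances where some labeling satisfies at least a $1-\eta$ fraction of the edges from those where none satisfies more than an $\eta$ fraction.

**(b) Properties of influences** [8, Section 2.2]. For a $[0,1]$-valued function $A$ on a uniform product space, $I_i^{\le d}(A)$ is the sum of the squared Fourier coefficients of degree at most $d$ that involve coordinate $i$. It is convex in $A$ and at most 1, and $\sum_iI_i^{\le d}(A)\le d$. If coordinates are merged in pairs, the degree-$d$ influence of a pair is at most the sum of the degree-$2d$ influences of its two members.

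**(c) A correlation bound.** Let $L$ be a symmetric Markov matrix on a finite set $\Omega$, and let $\rho<1$ be the largest absolute value of its nontrivial eigenvalues. For every $\varepsilon>0$ there are $\delta\in(0,1)$ and $d$, independent of $r$, with the following property. If $A,B:\Omega^r\to[0,1]$ have means $\mu,\nu$, and $I_i^{\le d}(A)<\delta$ for all $i$, then

$$\langle A,L^{\otimes r}B\rangle\ge(\mu\nu)^{1/(1-\rho)}-\varepsilon.$$

This combines two results. Theorem 3.1 of [8] bounds the left side below, up to $\varepsilon$, by the probability that two $\rho$-correlated Gaussians fall in opposite half-lines of measures $\mu$ and $\nu$. Borell's reverse hypercontractive inequality [3] bounds that probability below by $(\mu\nu)^{1/(1-\rho)}$.

**THEOREM C.2.** *For every fixed rational $\pi\in(0,e^{-14})$, it is NP-hard to approximate the best FOIL gain within a factor $\ln(1/\pi)/14$ on unit-weight data with prior $\pi$.*

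*Proof.* Let $\Omega=\{0,\dots,5\}^2$. Call a pair *marked* if it contains a 0, so that 11 pairs are marked and 25 are not. Let $L$ have entry 0 between two marked pairs, $1/25$ between a marked and an unmarked pair, and $14/625$ between two unmarked pairs. This is a symmetric Markov matrix of rank two and trace $14/25$. Hence $\rho=11/25$, and the exponent in (c) is less than 2.

Fix a small $\varepsilon$, take $\delta$ and $d$ from (c), and take a game from (a) with $\eta=\varepsilon\delta^2/(16d)$. The levels of each feature are the pairs $(v,x)$ with $v\in\mathcal V$ and $x\in\{0,\dots,5\}^{2r}$. For $X\in\Omega^r$, let $X^e$ be the string that has the two symbols of $X_i$, in order, at the positions $\theta_e^{-1}(i)$.

To draw a pattern, choose a uniform edge $e=(u,v)$ and then a uniform edge $e'=(u,v')$ at $u$. Set $f=(v,X^e)$ and $f'=(v',Y^{e'})$, where $X$ is uniform. For positive patterns, $Y$ is uniform and independent of $X$. For negative patterns, $Y$ is obtained from $X$ by one step of $L^{\otimes r}$. Let $a$ and $b$ be the probabilities that a rule covers a positive and a negative pattern, respectively.

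Suppose $\ell$ satisfies at least a $1-\eta$ fraction of the edges. Take $S=T=\{(v,x):x_{\ell(v)}=0\}$, so that $a=1/36$. If $e$ and $e'$ are both satisfied, a covered pattern has both $X_{\ell(u)}$ and $Y_{\ell(u)}$ marked. This is impossible for a negative pattern. Hence $b\le2\eta\le2\varepsilon$.

Suppose instead that no labeling satisfies more than an $\eta$ fraction, and fix any $S$ and $T$. Let $S_v(x)$ indicate that $(v,x)\in S$. Let $A_u(X)$ be the average of $S_v(X^e)$ over the edges $e=(u,v)$ at $u$. Define $B_u$ likewise from $T$, and write $\mu_u,\nu_u$ for the two means. With $u$ drawn as the endpoint of a uniform edge,

$$a=\mathbb E_u[\mu_u\nu_u],\qquad b=\mathbb E_u\langle A_u,L^{\otimes r}B_u\rangle.$$

Let $\beta$ be the probability that $I_i^{\le d}(A_u)\ge\delta$ for some $i$, and label each such $u$ by such an $i$. By convexity, at least a $\delta/2$ fraction of its edges give a function $X\mapsto S_v(X^e)$ with degree-$d$ influence at least $\delta/2$ at $i$. For each of these edges, (b) yields $j\in\theta_e^{-1}(i)$ with $I_j^{\le2d}(S_v)\ge\delta/4$.

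Each $v$ has at most $8d/\delta$ coordinates with that much influence. Label it by a random one, and assign all remaining labels arbitrarily. The expected fraction of satisfied edges is at least $\beta\delta^2/(16d)$, so $\beta\le\varepsilon$. Applying (c) to the other vertices $u$, and then Jensen's inequality, gives

$$b\ge\mathbb E_u[(\mu_u\nu_u)^2]-2\varepsilon\ge a^2-2\varepsilon.$$

Both distributions have polynomial support. Round them to a common denominator of polynomial size, changing every $a$ and $b$ by at most $\varepsilon$. Replicating patterns then gives unit-weight data of polynomial size with prior exactly $\pi$.

The gain of a rule, divided by the number of positive patterns, is

$$h(a,b)=a\ln\frac{a}{\pi a+(1-\pi)b},\qquad h(0,b)=0.$$

This function is uniformly continuous on $[0,1]^2$ and nonincreasing in $b$. Moreover,

$$h(1/36,0)=\frac{\ln(1/\pi)}{36},\qquad h(a,a^2)\le a\ln\frac1a\le\frac1e.$$

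Since $36/e<14$, a sufficiently small $\varepsilon$, depending only on $\pi$, separates the optimal gains in the two cases by a factor greater than $\ln(1/\pi)/14$. ∎
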